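# Useless Features with Their Own Dynamics Can Make Online Reinforcement Learning Superpolynomially Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse and low-rank methods for multi-task reinforcement learning rest on the idea that a few useful features carry everything relevant to control. Their analyses also restrict how the remaining features evolve. We remove that restriction and assume only that $s$ unknown linear combinations of $d$ known features form an exact linear MDP on their own.

We prove that online learning in episodic tasks may then require $d^{\Omega(s^{1/3})}$ episodes in total, for arbitrarily large fixed $s$. This holds with at most $d$ actions, a horizon logarithmic in $d$, sparse value functions and any number of tasks. Hence no sample bound of the form $f(s)\,\mathrm{poly}(d,|\mathcal A|,H)$ is possible.

With a generative model, $\mathrm{poly}(d,H,1/\varepsilon)\log^2|\mathcal A|$ samples per task suffice. We prove that the exponent of $\log|\mathcal A|$ is optimal. In particular, if the number of actions is unrestricted, two useful features already force $2^{\Omega(d^{1/3})}$ samples.

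## 1 Introduction

A common way to apply reinforcement learning (RL) to a large problem is to supply many features and let the algorithm find the few that matter. When several tasks depend on the same few, they can share the cost of the search. Calandriello, Lazaric and Restelli [3] analyzed this idea for fitted $Q$-iteration, both when the useful features are a subset of the given ones and when they appear only after an unknown rotation. Later work added exploration. Online learning in sparse linear MDPs is studied in [11, 9], unknown low-rank representations in [1], and a subspace shared by many tasks in [12].

These results constrain the useless features too. They require either that the entire next state follow a linear model, or that functions of all the features have linear Bellman backups. This is a strong demand. If a robot's camera also records passers-by, the designer must model the passers-by linearly, even when they never affect the robot's task. In [3, Section 3] it is suggested that useless features which merely influence one another should do little harm, and the question of how far the assumptions can be relaxed is left open.

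We study the case in which nothing at all is assumed about the useless features. The useful ones determine the reward and their own future through an exact linear model. Every iterate of exact value iteration is then linear in the useful features, and a learner who knew them would face a small linear MDP. We ask whether they can be found with polynomially many samples, even allowing a polynomial in the full dimension $d$. Online, the answer is no (Theorem 1). With a generative model it is yes, at a price of $\log^2|\mathcal A|$ that cannot be reduced (Theorems 2 and 3).

The closest lower bounds assume only that $Q^*$ is linear. They are exponential, with a generative model [17], online under a constant gap [16], and with polynomially many actions [18]. They do not cover a hidden linear MDP, in which every function of the next useful features has a linear backup. Our online bound is smaller than theirs but holds under this much stronger structure. Hardness for an unknown Bellman-complete representation is shown in [4], using an unstructured class of exponentially many candidates. Ours are linear functions of $d$ known features. Other models of irrelevant information let it depend only on the current latent state [2] or evolve independently of the actions [6]. If both $Q^*$ and $V^*$ are linear, polynomially many episodes suffice [5].

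Section 3 defines the model. Section 4 proves the online lower bound and Section 5 treats the generative model. Two combinatorial lemmas are proved in Appendix A.

## 2 Preliminaries

### 2.1 Multi-Task Reinforcement Learning

A task is an episodic MDP with horizon $H$, finite state sets, a finite action set $\mathcal A$ with $|\mathcal A|\ge2$, and a known initial distribution. Rewards are random and non-negative, and they sum to at most $1$ along any trajectory. The value of a policy is its expected total reward.

The $T$ tasks share their states, their actions and a known feature map $\psi(x,a)\in[0,1]^d$. The learner returns one policy per task. Its loss is the difference between the optimal and the achieved value, averaged over tasks.

### 2.2 Sampling models

In the *online* model the learner plays episodes from the initial distribution. With a *generative model*, as in [3], it may request a reward and a next state for any task, step, state and action. Our lower bounds allow adaptive, randomized algorithms with unlimited computation.

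## 3 MDPs with Autonomous Useful Features

For a matrix $B\in\mathbb R^{s\times d}$, define the *useful features* and the *useful description* of a state by
$$u(x,a)=B\psi(x,a),\qquad z(x)=\big(u(x,a)\big)_{a\in\mathcal A}.$$

**Assumption 1 (Autonomous useful features).** *There is an unknown $B$, common to all tasks, with the following property. For each task $t$ and step $h$ there are a vector $w_{t,h}$ and signed measures $\nu_{t,h,1},\dots,\nu_{t,h,s}$ such that, for all $(x,a)$,*
$$\mathbb E[r\mid x,a]=u(x,a)^{\mathsf T}w_{t,h},\qquad \mathrm{Law}\big(z(x')\mid x,a\big)=\sum_{j}u_j(x,a)\,\nu_{t,h,j}.\tag{1}$$

Thus $z$ is an exact bisimulation [8] whose quotient is a linear MDP of dimension $s$. The rest of the next state may depend on $(x,a)$ in any way. In our hard instances, $u$ is a probability vector and the $\nu_{t,h,j}$ are probability distributions.

**Lemma 1.** *Under Assumption 1, for every function $f$, the map $(x,a)\mapsto\mathbb E[r+f(z(x'))\mid x,a]$ equals $\psi(x,a)^{\mathsf T}B^{\mathsf T}w$ for some $w\in\mathbb R^s$. The same holds for each $Q_h^*$, and for each $Q_h^\pi$ when $\pi$ depends on the state only through $z$.*

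*Proof.* By (1), take $w=w_{t,h}+(\int f\,d\nu_{t,h,j})_j$. The second claim follows by backward induction, since the corresponding state values are functions of $z$. □

So at every step the $d\times T$ matrix of optimal weights has rank at most $s$, and its non-zero rows lie among the non-zero columns of $B$. These are the two structures exploited in [3].

Two nearby problems are easy. If $B$ is known, the algorithm of [13] applies to the quotient. If instead $x'$ is drawn from a fixed distribution given $z(x')$, so that the useless features have no memory, then the task is itself a linear MDP in $\psi$. In both cases, under the usual norm bounds, polynomially many episodes suffice.

## 4 Online Learning

**Theorem 1.** *There is an absolute constant $c$ for which the following holds. Let $k\ge2$, let $p\ge k^{ck}$ be prime, and put $d=p^{18k^2}$. There is a family of MDPs with common states, actions and features such that:*

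1. *Each member satisfies Assumption 1 with $s=18k^3+3$. Its matrix $B$ has entries in $\{0,1\}$ and at most $d^{1/(9k)}$ non-zero columns. The vectors $w$ and measures $\nu$ are the same for all members.*
2. *We have $|\mathcal A|\le d$ and $H\le\min\{\sqrt p,\ k^{ck}\log d\}$, and the optimal value is $1$.*
3. *For any $T$ and any algorithm that plays $n$ episodes per task, there is a member such that, on $T$ copies of it, the expected average value of the returned policies is at most*
$$(nT+1)(H+2)\,d^{-k/2}.$$

**Remark 1 (sample complexity).** Expected loss at most $1/2$ requires $nT+1\ge d^{k/2}/(2H+4)$. Fixing $k$ and letting $p$ grow excludes every bound $f(s)\,\mathrm{poly}(d,|\mathcal A|,H)$ on the total number of episodes. Taking the smallest admissible $p$ gives
$$nT\ge d^{\,\Omega\left((\log d/\log\log d)^{1/3}\right)}.$$
With a bounded number of episodes per task, the number of tasks must be this large.

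**Remark 2 (assumptions).** The learner may be told the quotient MDP, which has $O(s)$ states up to the order of the actions. Only $B$ is unknown. Redrawing each next state uniformly among those with the same useful description would preserve the features, the rewards and $Q^*$, and would make the problem polynomial. The hardness is therefore caused by the memory of the useless features. There is no conflict with [3], which keeps a linear model for all features and uses a generative model.

### 4.1 The Construction

The MDP is a ladder with the reward on the top rung. Staying on a rung occasionally requires guessing another piece of a hidden parameter $\theta$. The environment answers in a way that is consistent with every $\theta$ at once, until a guess is complete. A complete guess that is wrong excludes one parameter and costs a rung. Revealing a guess in pieces follows [18]. The new difficulty is to satisfy (1) exactly.

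**Parameters.** Put $Y=\mathbb F_p^{9k^2}$ and $q=|Y|$, so that $d=q^2$. Let $\Theta$ be the set of linear maps $\theta:\mathbb F_p^k\to Y$. Set
$$N=|\Theta|=d^{k/2},\qquad M=p^k,\qquad K=18k^3+2,$$
$$b=\big\lceil(2K)^{k+3}\log(KN)\big\rceil,\qquad H=1+Kb(k+3).$$
Then $H\le k^{O(k)}\log p$, so the stated bounds on $H$ hold when $c$ is large enough. In particular $K+1\le p$.

**Literals, cells and regions.** A *literal* is a function $\chi(\theta)=\mathbf 1\{\theta\xi\in I\}$, specified by $\xi\in\mathbb F_p^k$ and $I\subseteq Y$. The constants $0$ and $1$ are literals, and so is $1-\chi$. A *small function* has the form
$$f=\frac{j+\chi_1+\dots+\chi_t}{M},\qquad j,t\in\mathbb Z_{\ge0},\quad j+t\le M/p.\tag{2}$$

A *cell* is a set $C=\{\theta:\theta|_W=v\}$, where $W\subseteq\mathbb F_p^k$ is a subspace and $v:W\to Y$ is linear. Its *depth* is $\dim W$, so a cell of depth $k$ is a single parameter. Its *score* is
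$$g_C(\theta)=\frac1{|W|}\sum_{\xi\in W}\mathbf 1\{\theta\xi=v\xi\}=\frac{|V(\theta)|}{|W|},\qquad V(\theta)=\ker(\theta|_W-v).$$
The score equals $1$ on $C$ and is at most $1/p$ elsewhere.

A *region* is a collection of at most $qp^k$ distinct cells with the same $W$, possibly empty. We write $\theta\in E$ if $\theta$ belongs to a cell of the region $E$. The set on which a literal equals $1$ is a region, with $W$ the span of $\xi$.

**Lemma 2.** *For each cell $C$ there is a random region $E$ such that $\mathbb P(\theta\in E)=g_C(\theta)$ for all $\theta$, and $E=\{C\}$ with probability at least $1/2$.*

*Proof.* Let $w=\dim W$. If $w=0$, take $E=\{C\}$. Otherwise let $W_j$ be a uniformly random $j$-dimensional subspace of $W$, and put $f_j(\theta)=\mathbb P(W_j\subseteq V(\theta))$. Then
$$g_C=p^{-w}+(1-p^{-w})f_1,\qquad f_w=\mathbf 1_C.$$

For $1\le j<w$, let $E_j$ be the set of $\theta$ for which $\theta-v$ has rank at most one on $W_{j+1}$. There are at most $qp^k$ maps of rank at most one, so $E_j$ is a region.

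The space $W_{j+1}$ has $n_j\ge p^j$ hyperplanes. The subspace $V(\theta)$ contains all, one or none of them, according as this rank is zero, one or larger. Drawing $W_j$ as a random hyperplane of $W_{j+1}$ gives
$$f_j(\theta)=n_j^{-1}\,\mathbb P(\theta\in E_j)+(1-n_j^{-1})f_{j+1}(\theta).$$
Substituting repeatedly writes $g_C$ as a convex combination of indicators of regions. The weight of $\{C\}$ is at least $1-\sum_{j=1}^wp^{-j}\ge1/2$. □

The next lemma hides membership in a region inside a list of actions. It is an exact form of moment matching, proved in Appendix A.1.

**Lemma 3.** *There are multisets $\Gamma^+,\Gamma^-\subset[0,1]$ of the same size, at most $q^2$, with $1\in\Gamma^+$ and $\Gamma^-\subset[0,1/p]$, that have the following property. For each region $E$ there is a list of functions, consisting of the scores of its cells and of small functions, whose values at $\theta$ form $\Gamma^+$ if $\theta\in E$ and $\Gamma^-$ otherwise.*

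**Actions and features.** A *move* is a pair $(\ell,\chi)$ of a *rung* $\ell\in\{0,\dots,K-1\}$ and a literal. Rung $0$ is the top. An *action* is a probability distribution over moves.

Feature coordinates are indexed by $\{0,\dots,K\}\times\mathbb F_p^k\times Y$ and padded with zeros to dimension $d$. If $\chi$ is specified by $(\xi,I)$, the move $(\ell,\chi)$ has a one at $(\ell,\xi,y)$ for $y\in I$, a one at $(\ell+1,\xi,y)$ for $y\notin I$, and zeros elsewhere. The feature vector of an action is the mean over its moves. Define
$$(B_\theta\psi)_\ell=\sum_{\xi}\psi_{\ell,\xi,\theta\xi},\qquad 0\le\ell\le K.$$
This matrix has $s=K+1$ rows and $(K+1)p^k\le d^{1/(9k)}$ non-zero columns.

Let $e_0,\dots,e_K$ be the standard basis, and write $e_\ell(\gamma)=\gamma e_\ell+(1-\gamma)e_{\ell+1}$. Under $B_\theta$, the move $(\ell,\chi)$ has useful features $e_\ell(\chi(\theta))$. Let $U_\ell^\pm$ be the multiset $\{e_\ell(\gamma):\gamma\in\Gamma^\pm\}$.

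**States.** A state consists of one of the following labels together with an ordering of its $|\Gamma^+|$ actions. Its rung is $\ell$.

- A *plus state* $(\ell,\chi)$, for $\ell\le K-2$, has one action for each $\gamma\in\Gamma^+$. The action plays $(\ell,\chi)$ with probability $\gamma$ and $(\ell+1,\chi)$ otherwise.
- A *minus state* $(\ell,\chi)$, for $\ell\ge1$, has one action for each $\gamma\in\Gamma^-$. The action plays $(\ell-1,\chi)$ with probability $\gamma$ and $(\ell,\chi)$ otherwise.
- A *quiz state* $(\ell,E)$ has one action for each function in the list of Lemma 3.
  - A score $g_C$ gives a *guess of $C$*. It plays $(\ell,\mathbf 1\{\theta\xi=v\xi\})$ with $\xi$ uniform in $W$.
  - A small function (2) gives a *pass*. It plays $(\ell,1)$ with probability $j/M$ and each $(\ell,\chi_i)$ with probability $1/M$. Otherwise it *drops*, playing $(\ell+1,1)$ if $\ell<K-1$ and $(\ell,0)$ if $\ell=K-1$.

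Both forms of a drop have useful features $e_{\ell+1}$. So the quiz action given by a function $f$ has useful features $e_\ell(f(\theta))$. The multisets of useful features are therefore:

| State | $\chi(\theta)=1$, or $\theta\in E$ | Otherwise |
|---|---|---|
| plus $(\ell,\chi)$ | $U^+_\ell$ | $U^+_{\ell+1}$ |
| minus $(\ell,\chi)$ | $U^-_{\ell-1}$ | $U^-_\ell$ |
| quiz $(\ell,E)$ | $U^+_\ell$ | $U^-_\ell$ |

**Transitions and rewards.** Every new state receives a fresh uniform ordering of its actions. The initial state is the quiz state on rung $0$ whose only cell is $\Theta$.

We first define a reference MDP $\mathcal M_0$, with all rewards zero. After an action, draw its move $(\ell,\chi)$. The next state is

- the plus state $(\ell,\chi)$ with probability $1-(\ell+1)/K$;
- the minus state $(\ell,\chi)$ with probability $\ell/K$;
- a quiz state $(\ell,E)$ with probability $1/K$.

If the action is not a guess, $E$ is the region on which $\chi=1$. If it is a guess of $C$, draw $E$ from Lemma 2, and *refine* it when $E=\{C\}$. If $C$ has depth below $k$, refining splits it into $q$ cells of the next depth, by a fixed rule. If $C$ has depth $k$, refining replaces it by the empty region.

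The MDP $\mathcal M_\theta$ differs from $\mathcal M_0$ in two ways. After a guess of the cell $\{\theta\}$, no refinement takes place. At step $H$, the reward is Bernoulli with mean $u_0(x,a)$, where $u=B_\theta\psi$.

### 4.2 Theoretical Analysis

**Lemma 4.** *The MDP $\mathcal M_\theta$ satisfies Assumption 1 with $B=B_\theta$, and its optimal value is $1$.*

*Proof.* For $0\le\ell\le K$, define $\nu_\ell$ as follows. Choose $U_\ell^+$ with probability $1-\ell/K$ and $U_{\ell-1}^-$ with probability $\ell/K$, then order it uniformly.

Consider an action that is not a guess, and condition on its move $(\ell,\chi)$. By the table, $z(x')$ has law $\nu_\ell$ if $\chi(\theta)=1$ and law $\nu_{\ell+1}$ otherwise. Averaging over the move gives $\sum_\ell u_\ell\nu_\ell$.

For a guess of $C$, all moves have the same rung and $\mathbb E\chi(\theta)=g_C(\theta)$. Refinement in $\mathcal M_\theta$ never changes whether $\theta\in E$. Hence $\mathbb P(\theta\in E)=g_C(\theta)$ as well, and the same law results. The mean reward is linear by definition, so (1) holds.

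The initial state has multiset $U_0^+$. Since $1\in\Gamma^+$, every such state has an action with $u=e_0$. This action leads to $U_0^+$ with probability one, and at step $H$ it earns reward $1$. □

**Lemma 5.** *In $\mathcal M_0$, under any adaptive choice of actions, the state at step $H$ has rung at most $1$ with probability at most $2/N$.*

*Proof.* Call a transition *unlucky* in each of these cases:

- it goes from a plus or minus state to a quiz state;
- it follows a guess and leads to a quiz state with a refined region;
- it is a drop.

Given the past and the action, each transition is unlucky with probability at least $1/(2K)$.

Any $k+3$ consecutive unlucky transitions contain a drop. Otherwise the last $k+2$ of them would follow guesses of strictly increasing depth, and only $k+1$ depths exist.

Divide the $H-1$ transitions into $K$ blocks, each made of $b$ windows of length $k+3$. A given block has no drop with probability at most
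$$\big(1-(2K)^{-k-3}\big)^b\le\frac1{KN}.$$
So there are at least $K$ drops, except with probability $1/N$.

Call a decrease of the rung a *climb*. A climb occurs only from a minus state, has size one, and has conditional probability at most $1/p$. Since $H\le\sqrt p$, the probability of at least $K-2$ climbs is at most
$$(H/p)^{K-2}\le p^{-9k^3}=1/N.$$

Suppose there are at least $K$ drops and at most $K-3$ climbs. If the episode visits rung $K-1$, it ends on a rung at least $(K-1)-(K-3)=2$. If it does not, every drop increases the rung, and it ends on a rung at least $3$. □

*Proof of Theorem 1.* Items 1 and 2 follow from the construction and Lemma 4.

For item 3, append one evaluation episode that runs the returned policy of a uniformly chosen task. There are now $nT+1$ episodes. Let $F_\theta$ be the event that the cell $\{\theta\}$ is guessed in one of them. Let $F$ be the event that one of them is on a rung at most $1$ at step $H$.

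On rungs at least $2$, every action has $u_0=0$. We can therefore couple the runs in $\mathcal M_\theta$ and $\mathcal M_0$ so that they coincide, with all rewards zero, unless $F_\theta\cup F$ occurs in $\mathcal M_0$. The expected evaluation reward in $\mathcal M_\theta$ is thus at most $\mathbb P_0(F_\theta)+\mathbb P_0(F)$.

Each step guesses at most one cell, so $\sum_\theta\mathbb P_0(F_\theta)\le(nT+1)H$. By Lemma 5, $\mathbb P_0(F)\le2(nT+1)/N$. Choosing the $\theta$ that minimizes $\mathbb P_0(F_\theta)$ completes the proof. □

## 5 Learning with a Generative Model

### 5.1 The Algorithm

With a generative model the problem becomes tractable, by regressing entropy-regularized returns. The ingredients are known. The smoothness of regularized backups is exploited in [10], linear regularized values with resets in [7], and optimal design in [15]. We include the short argument because its dependence on $|\mathcal A|$ turns out to be sharp.

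We work in the span of the features at each step. By the Kiefer–Wolfowitz theorem [14, 15], there is a distribution $\omega_h$ on at most $d^2$ state-action pairs whose second-moment matrix $\Sigma_h$ satisfies $\psi^{\mathsf T}\Sigma_h^{-1}\psi\le d$ for every feature vector of step $h$. For $\varepsilon,\delta\in(0,1)$, set
$$\tau=\frac{\varepsilon}{2H\log|\mathcal A|},\qquad \Delta=\frac{\tau}{H\sqrt{2d}},\qquad n_0=\Big\lceil\frac{8d^2\log(2dH/\delta)}{\Delta^2}\Big\rceil.$$

**Algorithm 1** (run separately for each task). For $h=H,\dots,1$:

1. From each $(x,a)$, draw $\lceil n_0\omega_h(x,a)\rceil$ trajectories that continue with $\hat\pi_{h+1},\dots,\hat\pi_H$.
2. Give each trajectory the target $\sum_{i\ge h}r_i-\tau\sum_{i>h}\mathrm{KL}(\hat\pi_i(\cdot|x_i)\,\|\,\mathrm{unif})$.
3. Fit a linear $\widehat Q_h$ by least squares, and set $\hat\pi_h(a|x)\propto\exp(\widehat Q_h(x,a)/\tau)$.

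### 5.2 Theoretical Analysis

**Theorem 2.** *Under Assumption 1, for each task, Algorithm 1 returns an $\varepsilon$-optimal policy with probability at least $1-\delta$. The number of samples per task is*
$$O\big(d^3H^6\varepsilon^{-2}\log^2|\mathcal A|\,\log(2dH/\delta)\big).$$

*Proof.* Put $V^\tau_{H+1}=0$ and
$$Q_h^\tau=\mathbb E[r+V_{h+1}^\tau(x')\mid x,a],\qquad V_h^\tau(x)=\tau\log\Big(\frac1{|\mathcal A|}\sum_ae^{Q_h^\tau(x,a)/\tau}\Big).$$
By Lemma 1 and induction, $V_h^\tau$ is a function of $z$ and $Q_h^\tau$ is linear. Let $\pi_h^\tau\propto e^{Q_h^\tau/\tau}$. For any distribution $\pi$ on actions,
$$V_h^\tau=\mathbb E_\pi Q_h^\tau-\tau\,\mathrm{KL}(\pi\|\mathrm{unif})+\tau\,\mathrm{KL}(\pi\|\pi_h^\tau).\tag{3}$$

Suppose that $\|\widehat Q_i-Q_i^\tau\|_\infty\le\Delta$ for all $i>h$. With $D=(\widehat Q_i-Q_i^\tau)/\tau$, Hoeffding's lemma gives
$$\mathrm{KL}(\hat\pi_i\|\pi_i^\tau)=\mathbb E_{\hat\pi_i}D+\log\mathbb E_{\hat\pi_i}e^{-D}\le\frac{\Delta^2}{2\tau^2}.$$
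Summing (3) along a trajectory shows that each target estimates $Q_h^\tau$ with bias at most $H\Delta^2/(2\tau)$. There are at most $2n_0$ targets, and they lie in $[-1,1]$.

Let $G\succeq n_0\Sigma_h$ be the Gram matrix of the sampled features $\psi_j$. The prediction at $\psi$ weights target $j$ by $\alpha_j=\psi^{\mathsf T}G^{-1}\psi_j$. We have $\sum_j\alpha_j^2\le d/n_0$, and hence $\sum_j|\alpha_j|\le\sqrt{2d}$. The bias therefore contributes at most $\sqrt{2d}\,H\Delta^2/(2\tau)=\Delta/2$.

Let $\zeta_j$ be the centered targets. Hoeffding's inequality, applied to each coordinate, gives
$$\Big\|G^{-1/2}\sum_j\psi_j\zeta_j\Big\|^2\le2d\log(2dH/\delta)$$
with probability at least $1-\delta/H$. On this event the noise contributes at most $\Delta/2$ at every $\psi$. This completes the induction.

Finally, $V_1^*\le V_1^\tau+H\tau\log|\mathcal A|$, and (3) gives $V_1^{\hat\pi}\ge V_1^\tau-H\Delta^2/(2\tau)$. Each error term is at most $\varepsilon/2$. □

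In a linear MDP the sample complexity does not depend on the number of actions. Under Assumption 1 it must.

**Theorem 3.** *For each integer $L\ge3$ there is a family of MDPs with common states, actions and features that satisfy Assumption 1 with*
$$s=2,\qquad H=L,\qquad d=O(L^3),\qquad \log|\mathcal A|=O(2^LL\log L).$$
*For any $T$ and any algorithm drawing at most $4^{L-3}$ generative samples in total, there is a member on $T$ copies of which the expected loss exceeds $1/4$.*

**Remark 3 (comparison with Theorem 2).** For no $\zeta>0$ is a bound $\mathrm{poly}(d,H,1/\varepsilon)(\log|\mathcal A|)^{2-\zeta}$ possible. Any bound independent of $|\mathcal A|$ must be $2^{\Omega(d^{1/3})}$ on these instances. As in [17], the information about the hidden parameter shrinks geometrically with the step.

*Proof.* Put $k=2L$, $m=32L^2$ and $\rho=k/m=1/(16L)$. Let $\Omega=[m]\times[176L]$. The graphs of two random functions $[m]\to[176L]$ share more than $k$ points with probability at most
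$$\binom m{k+1}(176L)^{-k-1}\le4^{-k-1}.$$
By a union bound, there is a family $\mathcal J$ of $4^L$ subsets of $\Omega$, each of size $m$, with pairwise intersections of size at most $k$.

An action is now a triple $(c,b,S)$ with $0\le c\le b\le1$ and $S\subseteq\Omega$. Its features are $(1,c,(b-c)\mathbf 1_S)$. For $J\in\mathcal J$, the useful features are $(u_J,1-u_J)$, where
$$u_J=c+(b-c)\,|S\cap J|/m.$$
We use the following lemma, proved in Appendix A.2.

**Lemma 6.** *There is an integer $R$ with $\log R=O(L\log L)$ such that, for every $K\ge1$, there are multisets $\Gamma_0,\dots,\Gamma_K\subset[0,1]$ of size $R^K$ with $\max\Gamma_0=1$, $\max\Gamma_K\le2\rho/K$, and the following property.*

*For each $\ell<K$ and $\mathcal S\subseteq\mathcal J$, there is a list of actions whose values $u_J$ form $\Gamma_\ell$ if $J\in\mathcal S$ and $\Gamma_{\ell+1}$ otherwise. Every action has $b-c\le2/K$, and either $|S|\le k$ or $S\in\mathcal J$. If $K=1$, every action has $c=0$.*

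*The MDPs.* At step $h$ use $K=2^{h-1}$. A state is a pair $(\ell,\mathcal S)$ with an ordering of its list. We repeat all actions equally often so that every state has $R^{2^{L-1}}$ of them, and we order each new state uniformly. The initial state is $(0,\mathcal J)$.

For the transition out of step $h<H$, put $K'=2K$ and $\eta=4\rho$. For $u\in[0,1]$, define a distribution function on $\{0,\dots,K'\}$ by
$$F_u(i)=(1-\eta)u+\eta\,\frac{i+1}{K'}\quad(i<K'),\qquad F_u(K')=1.$$
In the reference MDP $\mathcal M_0$, draw a single $U$ uniformly from $[0,1]$. Give each $J$ the *level* $\min\{i:U\le F_{\tilde u_J}(i)\}$, where $\tilde u_J=u_J$ if $J\ne S$ and $\tilde u_J=c$ if $J=S$.

All the $\tilde u_J$ lie in an interval of length $2\rho/K=\eta/K'$. Hence $F_{\tilde u_J}(i)\le F_{\tilde u_{J'}}(i+1)$ for all $J,J'$ and $i<K'$. So all levels lie in $\{\ell,\ell+1\}$ for some $\ell<K'$, and we take the largest such $\ell$. The next state is $(\ell,\mathcal S)$, where $\mathcal S$ consists of the sets of level $\ell$. The only reward is at step $H$, and is Bernoulli with mean $1/4+c/2$.

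In $\mathcal M_J$ the mean reward is $1/4+u_J/2$. Its transitions are those of $\mathcal M_0$, except that after an action with $S=J$, all sets receive one common level drawn from $F_{u_J}$. In every case the level of $J$ has distribution function $F_{u_J}$, which is affine in $u_J$. By Lemma 6, Assumption 1 holds.

*The gap.* Write $Q_h^*=\alpha_h+\beta_hu_J$. Then $\beta_H=1/2$ and
$$\beta_h=(1-\eta)(1-\max\Gamma_{K'})\,\beta_{h+1}\ge(1-5\rho)\beta_{h+1}.$$
Thus $\beta_1\ge11/32$. At the initial state some action has $u_J=1$, and every action with $S\ne J$ has $u_J\le\rho$. Each of the latter loses more than $1/3$.

*Indistinguishability.* After the $n\le4^{L-3}$ samples, draw a first action from the returned policy of a uniformly chosen task. Let $G_J$ be the event that this action or some queried action has $S=J$. For some $J$,
$$\mathbb P_0(G_J)\le(n+1)4^{-L}\le1/32.$$

Let $\mathcal M'_J$ agree with $\mathcal M_J$ on actions with $S\ne J$, and with $\mathcal M_0$ on the rest. Then $G_J$ has the same probability in $\mathcal M_J$ and $\mathcal M'_J$.

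The MDPs $\mathcal M'_J$ and $\mathcal M_0$ differ only in Bernoulli means. These lie in $[1/4,3/4]$ and differ by at most $2\rho\,2^{-L}\le2^{-L}/24$. Each sample therefore contributes at most $4^{-L}/100$ to the KL divergence. Pinsker's inequality gives $\mathbb P_J(G_J)\le1/32+1/100$, so the expected loss exceeds $1/4$. □

## 6 Conclusions

An exact linear model of the useful features does not make online RL tractable when the other features have arbitrary dynamics. This remains so with sparse value functions, polynomially many actions and many tasks. A generative model restores polynomial sample complexity, with a necessary quadratic dependence on $\log|\mathcal A|$.

Three questions remain open. Our online bound is superpolynomial but not exponential. Its instances have polynomially many actions, and we do not know whether a constant number would do. Finally, our useful features are sparse linear combinations of the given ones. We have not settled the case in which they must be individual coordinates.

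## A Construction of the Action Lists

### A.1 Proof of Lemma 3

Encode a multiset of multiples of $1/M$ as a polynomial, with the value $j/M$ contributing $X^j$. Write $\|P\|$ for the sum of the absolute values of the coefficients of $P$. Put
$$\Lambda=\sum_{i<k}\binom Mi(X-1)^i,\qquad D=X^M-\Lambda.$$
Then $(X-1)^k$ divides $D$. Also $\deg\Lambda\le M/p$ and $\|\Lambda\|\le(2M)^k\le p^{2k^2}$.

*One cell.* Fix a cell $C$ given by $(W,v)$, and let $e=M/|W|$. For each subspace $V\subseteq W$, define
$$P(V)=\mathbf 1\{V=W\}\,D-X^{e|V|}.$$
Then $P(V(\theta))=\mathbf 1_C(\theta)D-X^{Mg_C(\theta)}$. Since $P(W)=-\Lambda$, every $P(V)$ has degree at most $M/p$ and norm at most $p^{2k^2}$.

Define $\widehat P$ by $P(V)=\sum_{V'\subseteq V}\widehat P(V')$. There are at most $p^{k^2}$ subspaces. The Möbius function of the subspace lattice equals $(-1)^jp^{\binom j2}$ on an interval of length $j$ [19]. Hence $\widehat P(V)$ has integer coefficients, degree at most $M/p$ and norm at most $p^{4k^2}$.

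We claim that $(X-1)^{\dim V}$ divides $\widehat P(V)$. Expand $X^{e|V|}=\sum_{S\subseteq V}(X^e-1)^{|S|}$ over all subsets $S$, and group them by their span. This gives
$$\widehat P(V)=\mathbf 1\{V=W\}\,D-\sum_{S:\ \mathrm{span}\,S=V}(X^e-1)^{|S|}.$$
Every spanning set has at least $\dim V$ elements, which proves the claim.

With $t=\dim V$, we may therefore write
$$\widehat P(V)=(X-1)^t\sum_{0\le j\le M/p-t}\tau_{V,j}X^j,\qquad\tau_{V,j}\in\mathbb Z.$$
Each division by $X-1$ multiplies the norm by at most $M$, so $\sum_j|\tau_{V,j}|\le p^{5k^2}$.

Choose a basis $\xi_1,\dots,\xi_t$ of $V$, and put $\chi_i(\theta)=\mathbf 1\{\theta\xi_i=v\xi_i\}$. Then
$$\mathbf 1\{V\subseteq V(\theta)\}\,(X-1)^t=\prod_{i=1}^t\big(X^{\chi_i(\theta)}-1\big).$$
Expanding this product and summing over $V$ expresses $P(V(\theta))$ as a sum of at most $2^kp^{6k^2}$ terms $\pm X^{Mf(\theta)}$, each with $f$ small.

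It remains to remove the negative terms. Let $f=(j+\chi_1+\dots+\chi_r)/M$, with $r\le k$. Complementing any subset of its literals gives $2^r$ small functions, including $f$. Their monomials sum to $X^j(1+X)^r$ for every $\theta$. So $-X^{Mf}$ equals the sum of the other $2^r-1$ monomials, minus this fixed polynomial.

We obtain a list $\mathcal L_C$ of small functions such that, for all $\theta$,
$$X^{Mg_C(\theta)}+\sum_{f\in\mathcal L_C}X^{Mf(\theta)}=\mathbf 1_C(\theta)\,D+G_C.\tag{4}$$
Here $G_C$ does not depend on $\theta$ and has non-negative integer coefficients. Its degree is at most $M/p$, and $\|G_C\|\le4^kp^{6k^2}\le p^{7k^2}$.

*A region.* Put
$$\Pi=qp^{k+7k^2}\sum_{j=0}^{M/p}X^j.$$
Let $\Gamma^-$ be encoded by $\Pi$ and $\Gamma^+$ by $\Pi+D$. The bound on $\|\Lambda\|$ makes the coefficients of $\Pi+D$ non-negative. Clearly $1\in\Gamma^+$ and $\Gamma^-\subset[0,1/p]$. Since $D(1)=0$, the two multisets have the same size, at most $qp^{2k+7k^2}\le q^2$.

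Given a region $E$, sum (4) over its at most $qp^k$ disjoint cells. The polynomial $\Pi-\sum_CG_C$ has non-negative integer coefficients, so we can add the constant small functions that it encodes. The full list is then encoded by $\Pi+\mathbf 1\{\theta\in E\}D$, as required. □

### A.2 Proof of Lemma 6

Write $[S]$ for the multiset containing $S$ once. For $J\in\mathcal J$, define the signed multiset
$$\Lambda_J=\sum_{I\subseteq J,\ |I|\le k}\ \sum_{S\subseteq I}(-1)^{|I\setminus S|}[S].$$
Its coefficients are at most $(m+1)^k$ in absolute value.

Let $J'\ne J$, and let $f(S)$ depend only on $S\cap J'$. The sum $\sum_{S\subseteq I}(-1)^{|I\setminus S|}f(S)$ vanishes unless $I\subseteq J'$. Since $|J\cap J'|\le k$, inclusion-exclusion shows that $f$ sums to $f(J)$ over $\Lambda_J$. Thus $[J]-\Lambda_J$ has total mass zero, and its image under $S\mapsto|S\cap J'|$ is zero.

For $\mathcal S\subseteq\mathcal J$, put
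$$\Sigma_{\mathcal S}=4^L(m+1)^k\sum_{S\subseteq\Omega,\ |S|\le k}[S]\ +\ \sum_{J\in\mathcal S}\big([J]-\Lambda_J\big).$$
This multiset has non-negative multiplicities. Its size $R$ does not depend on $\mathcal S$, and $\log R=O(L\log L)$.

By symmetry, its image under $S\mapsto|S\cap J|$ is a fixed multiset $\Pi$ when $J\notin\mathcal S$, and a fixed multiset $[m]+\Pi'$ when $J\in\mathcal S$. Both $\Pi$ and $\Pi'$ are supported on $\{0,\dots,k\}$.

Let $c_\ell=1-\ell/K$ and $A_0=[1]$. Counting multiplicities, define
$$A_{\ell+1}=\{c_{\ell+1}+(b-c_{\ell+1})j/m:\ b\in A_\ell,\ j\in\Pi\}.$$
Define $C_{\ell+1}$ in the same way, with $\Pi'$ in place of $\Pi$. By induction, $A_\ell\subset[c_\ell,c_\ell+2\rho/K]\cap[0,1]$. Set
$$\Gamma_\ell=A_\ell+\sum_{i=\ell+1}^KC_i.$$

The list for $(\ell,\mathcal S)$ contains $(c_{\ell+1},b,S)$ for every $b\in A_\ell$ and $S\in\Sigma_{\mathcal S}$. It also contains $(c,c,\emptyset)$ for every $c$ in $\sum_{i>\ell+1}C_i$.

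The values $u_J$ of the first group form $A_\ell+C_{\ell+1}$ if $J\in\mathcal S$, and $A_{\ell+1}$ otherwise. The whole list therefore gives $\Gamma_\ell$ or $\Gamma_{\ell+1}$, respectively. In particular, all the $\Gamma_\ell$ have size $|A_K|=R^K$. The remaining claims follow from the range of $A_\ell$ and from $c_K=0$. □
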